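# A SHORT METRIC PROOF OF STRONG CONVERGENCE FOR THE ANCHORED GENERAL PICARD–MANN ITERATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Shukla's strong convergence theorem for the anchored general Picard–Mann iteration. The theorem concerns a nonexpansive self-mapping, with a fixed point, of a closed convex subset of a real Hilbert space. It states that the iterates converge to the fixed point nearest the anchor if the anchor weights are nonsummable and tend to zero and the Mann parameters lie in a compact subinterval of $(0,1)$. Our proof rests on one inequality that does not involve the iteration: a point can be appreciably closer to the anchor than the fixed-point set is only at the cost of a residual. The Mann step absorbs this cost, and the error then satisfies a linear recursive inequality. No weak topology, subsequences, auxiliary sequence lemmas, or preliminary bounds on the iterates are needed. The proof also allows zero anchor weights, and it allows the Mann parameters $\beta_n$ to approach $0$ or $1$, provided the anchor weights are nonsummable and $o(\beta_n(1-\beta_n))$.

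2020 *Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* nonexpansive mapping; approximate fixed point; strong convergence; anchored iteration; quadratic penalty.

## 1. Introduction

Let $T$ be a nonexpansive self-mapping of a closed convex subset $C$ of a real Hilbert space, and suppose that $F=\mathrm{Fix}(T)$ is nonempty. Halpern [7] proposed approximating the fixed point nearest to a given $u\in C$ by averaging with $u$ at every step, with weights $\alpha_n$. Wittmann [15] proved strong convergence when the weights are nonsummable, tend to zero, and have bounded variation. Chidume and Chidume [3] and Suzuki [14] removed the last condition for averaged mappings.

Building on the methods of Yao et al. [17] and Shukla et al. [13], Shukla [12] introduced the anchored general Picard–Mann (GPM) iteration

$$y_n=\alpha_nu+(1-\alpha_n)x_n,\qquad z_n=(1-\beta_n)y_n+\beta_nTy_n,\qquad x_{n+1}=T^kz_n .$$

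The main result of that paper, [12, Theorem 5.1], gives $x_n\to P_Fu$ when $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $(\beta_n)$ lies in a compact subinterval of $(0,1)$. Its proof first bounds the iterates and then asks whether the error is eventually monotone. One case uses a lemma of Xu [16], and the other a lemma of Maingé [10]. In each case the residuals are shown to vanish along suitable indices, after which weak compactness and demiclosedness are applied.

We show that the residuals need not be studied first. For every $\varepsilon>0$ there is a constant $K$ such that

$$\operatorname{dist}(u,F)^2-\|y-u\|^2\le\varepsilon+K\|y-Ty\|^2\qquad\text{for all }y\in C.$$

The left side, at $y=y_n$, enters the error estimate with the small weight $\alpha_n$. The Mann step subtracts $\|y_n-Ty_n\|^2$ with the larger weight $\beta_n(1-\beta_n)$. The residual therefore drops out at every sufficiently large index, whatever its size. We prove the displayed inequality by adapting the midpoint argument in Goebel's elementary proof of the Browder–Kirk theorem [6].

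Section 2 proves this inequality, Section 3 records two one-step estimates, and Section 4 deduces the theorem. These proofs invoke no result from the references. Section 5 gives an example, and Section 6 compares the argument with earlier ones.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is closed and convex, and $T:C\to C$ satisfies $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in C$. We assume $F=\mathrm{Fix}(T)\ne\varnothing$, fix $u\in C$, and put

$$D=\operatorname{dist}(u,F),\qquad r(y)=\|y-Ty\|\quad(y\in C).$$

The point of $F$ nearest to $u$ is denoted by $P_Fu$ (see Remark 2.2). The inner product enters only through the identity

$$\|(1-t)a+tb-p\|^2=(1-t)\|a-p\|^2+t\|b-p\|^2-t(1-t)\|a-b\|^2, \tag{2.1}$$

valid for $a,b,p\in H$ and $t\in[0,1]$.

**Lemma 2.1** (Penalty inequality). *For every $\varepsilon>0$ there is $K\ge0$ such that*

$$D^2-\|y-u\|^2\le\varepsilon+K\,r(y)^2\qquad(y\in C). \tag{2.2}$$

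*Proof.* For $\delta>0$, let

$$\rho_\delta=\inf\{\|y-u\|^2:\ y\in C,\ r(y)\le\delta\}.$$

Every fixed point is admissible here, so $\rho_\delta\le D^2$. As $\delta\downarrow0$, the numbers $\rho_\delta$ increase to a limit $\rho\le D^2$. It suffices to prove $\rho=D^2$. Indeed, we can then choose $\delta$ with $\rho_\delta\ge D^2-\varepsilon$ and take $K=D^2/\delta^2$. The left side of (2.2) is at most $\varepsilon$ if $r(y)\le\delta$, and at most $D^2\le Kr(y)^2$ otherwise.

Choose $v_j\in C$ with $r(v_j)\le1/j$ and $\|v_j-u\|^2\to\rho$. For $j\ge i$, put $m_{ij}=\frac12(v_i+v_j)\in C$ and $h_{ij}=\frac12\|v_i-v_j\|$. By nonexpansiveness and the triangle inequality, both $v_i$ and $v_j$ lie within $h_{ij}+1/i$ of $Tm_{ij}$. Applying (2.1) with $t=\frac12$, first for $p=Tm_{ij}$ and then for $p=u$, gives

$$r(m_{ij})^2\le(h_{ij}+1/i)^2-h_{ij}^2, \tag{2.3}$$

$$h_{ij}^2=\tfrac12\|v_i-u\|^2+\tfrac12\|v_j-u\|^2-\|m_{ij}-u\|^2. \tag{2.4}$$

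Let $j\ge i\to\infty$. The $h_{ij}$ are bounded, so (2.3) gives $r(m_{ij})\to0$. Hence $\liminf\|m_{ij}-u\|^2\ge\rho$ by the definition of $\rho$, and (2.4) gives $h_{ij}\to0$. Thus $(v_j)$ is Cauchy. Its limit $v\in C$ satisfies $r(v)=0$ by continuity, so $\rho=\|v-u\|^2\ge D^2$. □

**Remark 2.2.** The proof also shows that $P_Fu$ is well defined. The point $v$ is a nearest fixed point. A sequence alternating between two nearest fixed points is an admissible choice of $(v_j)$, so it is Cauchy and the two points coincide.

## 3. The anchored general Picard–Mann iteration

**Algorithm 3.1** (Shukla [12]). Given $x_0\in C$, an integer $k\ge0$, and $\alpha_n,\beta_n\in[0,1]$, set

$$
\begin{aligned}
y_n&=\alpha_nu+(1-\alpha_n)x_n,\\
z_n&=(1-\beta_n)y_n+\beta_nTy_n,\\
x_{n+1}&=T^kz_n
\end{aligned}
\tag{3.1}
$$

for $n\ge0$, where $T^0=I$.

Write $q=P_Fu$, so that $Tq=q$ and $\|u-q\|=D$. We apply (2.1), with $p=q$, to each of the two averages in (3.1). Since $T$ does not increase distances to $q$, the Mann average gives

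$$\|x_{n+1}-q\|^2\le\|z_n-q\|^2\le\|y_n-q\|^2-\beta_n(1-\beta_n)\,r(y_n)^2. \tag{3.2}$$

Since $\|y_n-u\|^2=(1-\alpha_n)^2\|x_n-u\|^2\le(1-\alpha_n)\|x_n-u\|^2$, the anchor average gives

$$\|y_n-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+\alpha_n\big(D^2-\|y_n-u\|^2\big). \tag{3.3}$$

## 4. Strong convergence

Under hypothesis (4.1), the following statement is [12, Theorem 5.1] with all its conclusions.

**Theorem 4.1** (Convergence to the nearest fixed point). *Let $H,C,T,F$ be as in Section 2, let $u,x_0\in C$, and let $k\ge0$ be an integer. Assume that*

$$0<\alpha_n<1,\qquad\alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n=\infty,\qquad0<\beta_{\min}\le\beta_n\le\beta_{\max}<1, \tag{4.1}$$

*or, more generally, that*

$$0\le\alpha_n\le1,\qquad0<\beta_n<1,\qquad\sum_{n=0}^\infty\alpha_n=\infty,\qquad\frac{\alpha_n}{\beta_n(1-\beta_n)}\to0. \tag{4.2}$$

*Then the sequences $(x_n)$, $(y_n)$, $(z_n)$ in (3.1) converge strongly to $q=P_Fu$, and*

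$$\|x_n-Tx_n\|\to0,\qquad\|y_n-Ty_n\|\to0.$$

*Proof.* Condition (4.1) implies (4.2), because it gives $\beta_n(1-\beta_n)\ge\beta_{\min}(1-\beta_{\max})>0$. Put $d_n=\|x_n-q\|^2$, fix $\varepsilon>0$, and take $K$ from Lemma 2.1. Combining (3.2), (3.3), and (2.2) at $y=y_n$, we obtain

$$d_{n+1}-\varepsilon\le(1-\alpha_n)(d_n-\varepsilon)+\big(K\alpha_n-\beta_n(1-\beta_n)\big)\,r(y_n)^2. \tag{4.3}$$

By (4.2), the last term is nonpositive from some index $N$ onward. Therefore

$$d_n-\varepsilon\le(d_N-\varepsilon)\prod_{j=N}^{n-1}(1-\alpha_j)\qquad(n>N).$$

The product tends to zero because $\sum_j\alpha_j=\infty$. Hence $\limsup_nd_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to q$.

Condition (4.2) forces $\alpha_n\to0$, so $y_n\to q$ by (3.1), and $z_n\to q$ by (3.2). Both residuals tend to zero because $r(y)\le2\|y-q\|$ on $C$. □

**Remark 4.2.** The proof never divides by $\alpha_n$, so the difficulty with zero weights noted in [12, Remark 5.3] does not arise. Condition (4.2) also admits Mann parameters tending to $0$ or $1$, which the original argument excludes [12, Section 10.2]. For instance, it holds for $\alpha_n=1/(n+2)$ and $\beta_n=(n+2)^{-1/2}$.

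## 5. An illustrative example

**Example 5.1** (A bounded ratio is not enough). Let $H=C=\mathbb R$ and $T=0$, and take

$$k=0,\qquad u=2,\qquad x_0=1,\qquad\alpha_n=\frac1{n+2},\qquad\beta_n=\frac1{n+3}.$$

If $x_n=1$, then $y_n=\frac{n+3}{n+2}$ and $x_{n+1}=\frac{n+2}{n+3}\,y_n=1$. Thus $x_n=1$ for all $n$, whereas $F=\{0\}$. The weights are nonsummable and tend to zero, and the ratio in (4.2) tends to $1$. The last condition in (4.2) therefore cannot be replaced by boundedness of that ratio.

## 6. Comparison and concluding remarks

### 6.1. Comparison with earlier proofs

The sequence $(y_n)$ is a Halpern iteration for the varying mappings $T^k((1-\beta_n)I+\beta_nT)$. Techniques developed for such iterations are thus the relevant comparison. Besides the two-case proof in [12], we know of three.

*Subsequence criteria.* The lemma of Saejung and Yotkaew [11] packages the monotone and nonmonotone cases into one statement about real sequences. Khatibzadeh and Mohebbi [8, Theorem 2.3] use it in a short convergence proof for strongly quasi-nonexpansive sequences of mappings. Theirs is the closest argument to ours that we can cite, and (3.3) is essentially their inequality (2.4). Their proof needs the sequence lemma, boundedness of the iterates, vanishing residuals along selected subsequences, a further weakly ($\Delta$-)convergent subsequence, and demiclosedness. Barros et al. [1, Lemma 3.1] use a related criterion in finite dimensions.

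*Keeping the residual in the recursion.* A known shortcut, whose first appearance we cannot identify, writes $d_{n+1}\le(1-\alpha_n)d_n+\alpha_nb_n$ with

$$b_n=2\langle u-q,y_n-q\rangle-\frac{\beta_n(1-\beta_n)}{\alpha_n}\,r(y_n)^2.$$

This avoids Maingé's lemma, and (4.3) shares with it the idea of weighing the residual against $\alpha_n$. One must still bound the iterates, select a subsequence realizing $\limsup_nb_n$, and show that the residuals vanish along it if that limit is positive. Weak compactness, demiclosedness, the variational inequality for $P_F$, and Xu's lemma then complete the argument.

*Avoiding weak compactness.* Kohlenbach [9] and Ferreira et al. [5] removed weak compactness from proofs of Browder's and Wittmann's theorems in order to extract quantitative bounds. The idea of replacing weak cluster points by uniform statements about approximate fixed points appears in their work. Another route, followed for example by Dumitru and Leuştean [4], compares the iterates with Browder's implicit path [2]. For Halpern iterations, these arguments require asymptotic regularity to be established separately.

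### 6.2. Discussion

The midpoint argument and the estimates (3.2) and (3.3) are known, and Lemma 2.1 expresses the convergence of optimal values in a quadratic penalty method. The simplification comes from inserting the inequality (2.2), which holds on all of $C$, into the distance estimate (3.3). The quantity $D^2-\|y-u\|^2$ is bounded above on $C$, which $\langle u-q,y-q\rangle$ need not be. This is why no bound on the iterates is required. The constant $K$ does not depend on $y$, so no indices have to be selected.

Lemma 2.1 does the work usually assigned to weak compactness and demiclosedness. If those two tools are granted, as in the first two approaches above, its proof takes only two sentences. Failure of (2.2) for some $\varepsilon$ would give $v_j\in C$ with $\|v_j-u\|^2+j\,r(v_j)^2<D^2-\varepsilon$. A weak cluster point of $(v_j)$ would then be a fixed point at distance less than $D$ from $u$, which is impossible. The proof in Section 2 shows that neither tool is necessary.

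### 6.3. Conclusion

Under (4.1), or the weaker condition (4.2), strong convergence of the anchored GPM method in Hilbert space follows from completeness and four applications of identity (2.1). Two of them prove the penalty inequality, and the other two estimate the two averages in the algorithm.
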